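# Learning Nonlinear DAGs by Counting Root Causes

Claude

*Autonomous unpublished manuscript*

## Abstract

Misiakos, Wendler and Püschel showed that a linear structural equation model (SEM) with few, independent root causes can be recovered from exponentially many samples by minimizing the number of root causes. We show that this principle needs neither linearity nor independence, and we determine what it does need. For analytic mechanisms with at most $s$ parents and $D$ parameters, the true SEM is always the unique minimizer if and only if the locations of the root causes form a cover-free family: for every node and every $s$ other nodes, $D+1$ samples must have root causes at the latter and none at the former. If root causes occur independently with probability $p\le 1/2$ on $d$ nodes, this requires $\Theta(p^{-s}(D+\log d))$ samples for fixed $s$, which is optimal among all estimators. A greedy algorithm finds the global minimizer. For Lipschitz mechanisms, root causes of full range, and small adversarial noise, we recover the DAG in polynomial time from $O(\log d)$ samples.

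## 1 Introduction

A directed acyclic graph (DAG) is in general not determined by observations of its nodes, so every method for learning it restricts the process that generates the data. For nonlinear SEMs, the usual restrictions are that the noise is additive and independent (Hoyer et al., 2008; Peters et al., 2014) or that the residual variances are equal (Gao et al., 2020). Both can be destroyed by a hidden common influence or by a biased selection of samples.

Misiakos et al. (2023) proposed a different restriction. In each sample, most nodes follow their parents exactly, and only a few, the *root causes*, receive an input of their own. For linear SEMs with independent Bernoulli-uniform inputs, they proved that the true DAG explains the data with the fewest root causes, given exponentially many samples. They list linearity and the Bernoulli model among their limitations, and they observe that their method fails when the locations of the root causes do not vary.

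In this paper we ask which of these ingredients identifies the DAG. Root causes can be counted for any mechanisms and any distribution. When is the count minimized by the truth? For analytic mechanisms the answer depends only on the locations of the root causes, and it is the condition that governs nonadaptive group testing.

The main obstacle is depth. Written in terms of the true root causes, the residual of a wrong mechanism can depend on all $d$ of them and can have exponentially large degree, even if every mechanism is quadratic. We show that a suitable set of at most $s$ root causes nevertheless exposes it.

**Contributions.** We give a theory of DAG learning with few root causes for nonlinear SEMs:

- We characterize the distributions of locations under which analytic SEMs are identifiable. The root causes may be dependent, and we assume neither faithfulness nor a minimal edge strength (Theorem 1).
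- We give a necessary and sufficient condition on finitely many samples for the true SEM to be the unique minimizer of the number of root causes (Theorem 2).
- We derive a sample bound that is logarithmic in $d$, and a matching lower bound for all estimators (Theorem 3).
- We compute the global minimizer greedily, in polynomial time for polynomial mechanisms of bounded degree and in-degree (Theorem 4).
- We give a polynomial-time algorithm for nonparametric Lipschitz mechanisms that tolerates noise in the root causes and in the measurements, at a level independent of $d$ (Theorem 5).

## 2 Nonlinear SEMs and Root Causes

We first extend root causes to nonlinear SEMs. Then we define the condition on their locations and illustrate it with an example.

**SEM.** Let $V=\{1,\dots,d\}$. An SEM is a tuple $f=(f_1,\dots,f_d)$ of *mechanisms* $f_j:\mathbb R^d\to\mathbb R$. The parents $\mathrm{pa}(j)$ are the coordinates on which $f_j$ actually depends, and we require the edges $(i,j)$, $i\in\mathrm{pa}(j)$, to form a DAG. We write $F_j=\mathrm{pa}(j)\cup\{j\}$. The SEM has *in-degree* $s$ if all $|\mathrm{pa}(j)|\le s$, where $1\le s\le d-1$. It is *analytic* if all mechanisms are real analytic. A data vector $x$ and its root causes $c$ are related by

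$$x=f(x)+c. \tag{1}$$

In the analysis we number the nodes in a topological order of the true DAG. No algorithm uses this order.

**Model class.** A *class of type $(s,D)$*, with $D\ge1$, specifies a set $\mathcal M_j$ of admissible mechanisms for each node $j$. Every member of $\mathcal M_j$ depends on at most $s$ coordinates and not on $x_j$. Further, $\mathcal M_j$ is contained in a countable union of families $\{g(\theta,\cdot):\theta\in\mathbb R^D\}$ with $g$ analytic on $\mathbb R^D\times\mathbb R^d$. Examples are polynomials of degree at most $r$ in any $s$ variables, with $D=\binom{s+r}{r}$, and $\tanh$ networks with any $s$ inputs and $D$ weights.

### 2.1 Root causes and their locations

Solving (1) node by node gives the nonlinear counterpart of the transitive closure in Misiakos et al. (2023).

**Lemma 1.** *An analytic SEM computes the data as $x=T(c)$, where $T$ is an analytic bijection and $T_j(c)-c_j$ depends only on $c_1,\dots,c_{j-1}$. In particular, the Jacobian determinant of $T$ is $1$.*

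*Proof.* Define $T_j=c_j+f_j(T_1,\dots,T_{j-1})$ recursively. The inverse is $x\mapsto x-f(x)$. ∎

**Definition 1 (Regular root causes).** A random vector $C$ has the *locations* $S=\{j:C_j\ne0\}$. It is *regular* if, conditionally on $S$, its nonzero values have a joint density on $\mathbb R^S$.

Both the locations and the values may be dependent. In particular, $C_j$ may depend on the parents of $j$, so (1) includes root causes that rescale or overwrite a node. Regularity is preserved under any selection of samples that has positive probability.

**Definition 2 (Witnesses).** Let $i\in V$ and $U\subseteq V\setminus\{i\}$. A set $S$ is a *witness* for $(i,U)$ if $U\subseteq S$ and $i\notin S$. The locations $S_1,\dots,S_n$ of $n$ samples are *$(k,m)$-cover-free* if every pair $(i,U)$ with $|U|=k$ has at least $m$ witnesses among them. For random locations we set

$$\pi_k=\min_{i\notin U,\ |U|=k}\ \mathbb P(U\subseteq S,\ i\notin S). \tag{2}$$

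To explain the name, let $Q_i$ be the set of samples without a root cause at $i$. The condition says that any $k$ other sets $Q_l$ leave at least $m$ elements of $Q_i$ uncovered. In the *Bernoulli-uniform model* of Misiakos et al. (2023), the $C_j$ are independent, uniform on $[0,1]$ with probability $p$, and zero otherwise. There, $\pi_k=p^k(1-p)$.

### 2.2 Example: Reacting pollutants

We modify the river network of Misiakos et al. (2023). Two towns discharge chemicals that partly neutralize each other before they reach a third town:

$$x_1=c_1,\qquad x_2=c_2,\qquad x_3=a x_1+b x_2-\kappa x_1x_2+c_3 .$$

Storms make several towns discharge together and influence the amounts, so the root causes are dependent.

The reaction term is invisible unless both upstream towns discharge. If the third town also discharges on all such days, the term can be absorbed into $c_3$. Hence we need days on which towns 1 and 2 discharge and town 3 does not, that is, witnesses for $(3,\{1,2\})$. We will see that such days also suffice, in networks of any depth and with the direction of flow unknown.

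## 3 Learning the DAG

We first treat identifiability from the distribution and then exact recovery from finitely many samples. After that we give an algorithm, and finally we allow noise.

### 3.1 Identifiability

**Theorem 1.** *Let $C$ be regular.*

1. *Let $X$ be generated from $C$ by an analytic SEM $f$ of in-degree $s$. Every analytic SEM $\hat f\ne f$ of in-degree $s$ satisfies*
$$\mathbb E\|X-\hat f(X)\|_0\ \ge\ \mathbb E\|C\|_0+\pi_s .$$
*Thus, if $\pi_s>0$, the distribution of $X$ determines the DAG and all mechanisms.*
2. *If $\pi_s=0$, there are two analytic SEMs of in-degree $s$ with different DAGs that generate the same data, both from regular root causes with the locations of $C$.*

*Proof.* For part 1 see Appendix A.1. For part 2, let $(i,U)$ with $|U|=s$ be witnessed with probability zero. The SEM $f=0$ generates $X=C$. Let $\hat f_i(x)=\prod_{l\in U}x_l$ and $\hat f_j=0$ for $j\ne i$. Then $\hat C=X-\hat f(X)$ equals $C$ unless $U\subseteq S$. In that case $i\in S$ almost surely, and $C\mapsto\hat C$ is a volume-preserving bijection of $\mathbb R^S$. So $\hat C$ is regular and almost surely has the locations $S$. ∎

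With $s=d-1$, the theorem shows that every analytic SEM is identifiable in the Bernoulli-uniform model, for every $0<p<1$. It also shows that root causes can be too few. Exactly $s$ per sample at uniformly random locations give $\pi_s>0$. Fewer than $s$ per sample, or fixed locations, give $\pi_s=0$.

### 3.2 The global minimizer for finite data

Given samples $x^t=T(c^t)$, $t=1,\dots,n$, and a class containing $f$, we consider

$$\min_{\hat f_j\in\mathcal M_j}\ \sum_{t=1}^n\|x^t-\hat f(x^t)\|_0\quad\text{s.t.}\quad \hat f\text{ is acyclic.} \tag{3}$$

For linear mechanisms this is the $L^0$ problem of Misiakos et al. (2023). Our main result says exactly when it is correct.

**Theorem 2.** *Fix $s$, $D$ and locations $S_1,\dots,S_n$. The following are equivalent.*

- *(a) The locations are $(s,D+1)$-cover-free.*
- *(b) For every class of type $(s,D)$, every SEM $f$ in it, and Lebesgue-almost all values $c^t\in\mathbb R^{S_t}$, the SEM $f$ is the unique minimizer of (3).*

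*If (a) fails, there are a class and an SEM in it such that, for all values, an SEM with a different DAG does at least as well.*

*Proof.* See Appendix A.2. ∎

Structured classes need fewer simultaneous root causes. We assign to a class the *witness size*

$$k=\begin{cases}\min(s,2)&\text{if all mechanisms are sums of univariate functions,}\\ \min(s,r^2)&\text{if all mechanisms are polynomials of degree at most } r,\ r\ge1,\\ s&\text{in general,}\end{cases}$$

taking the smallest value that applies.

**Proposition 1.** *For a class of type $(s,D)$ and witness size $k$, the conclusion of Theorem 2(b) holds if the locations are $(k,D+1)$-cover-free. If they are $(k,\,D+1+2(s+1)q)$-cover-free, it still holds after an adversary changes up to $q$ measurements of each node.*

*Proof.* See Appendix A.2. ∎

For random locations we obtain the sample complexity.

**Theorem 3.**

1. *Let $f$ belong to a class of type $(s,D)$ and witness size $k$. Let the $c^t$ be independent copies of a regular vector with $\pi_k>0$. Then $f$ is the unique minimizer of (3) with probability at least $1-\alpha$, provided that*
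$$n\ \ge\ \frac{2}{\pi_k}\Big(D+(k+1)\ln d+\ln\frac1\alpha\Big).$$
2. *Consider the Bernoulli-uniform model with $p\le1/2$. There is a class of type $(s,D)$ such that, if*
$$n\ \le\ \frac{1}{8p^s}\Big(D+\ln\Big\lfloor\frac d{s+1}\Big\rfloor\Big),$$
*every estimator fails to return $f$ with probability at least $0.3$ for some $f$ in the class.*

*Proof.* See Appendix A.3. ∎

For fixed $s$ and $p\le 1/2$, the worst-case sample complexity is therefore $\Theta(p^{-s}(D+\log d))$, and (3) attains it. For additive mechanisms, $O(p^{-2}(D+\log d))$ samples suffice at any in-degree. The bounds do not depend on the depth of the DAG, the size of the coefficients, or the scale of the variables.

### 3.3 A greedy algorithm

Minimizing a score over DAGs is NP-hard in general (Chickering et al., 2004). Under the condition of Theorem 2, a procedure like Kruskal's algorithm solves (3).

1. **Fit.** For each node $j$ and each $W\subseteq V\setminus\{j\}$ with $|W|\le s$, consider the $g\in\mathcal M_j$ that depend only on $x_W$, if there are any. Choose one that minimizes the size of $R=\{t:x^t_j\ne g(x^t)\}$. Record the *candidate* $(F,R)$, where $F=W\cup\{j\}$, with the *head* $j$ and the mechanism $g$. Merge equal pairs $(F,R)$, so that a candidate may have several heads.
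2. **Select.** Call a set of candidates *acyclic* if it can be listed so that each candidate has a head that lies in the set $F$ of no earlier one. Process the candidates by increasing $|R|$, breaking ties by increasing $|F|$. Accept a candidate if the accepted set remains acyclic.
3. **Orient.** List the accepted candidates as in step 2, and output the corresponding heads and mechanisms.

Subsets of acyclic sets are acyclic. Hence acyclicity can be tested, and a list found in reverse, by repeatedly deleting any candidate with a head that lies in no other remaining set $F$. No direction is fixed before step 3.

**Theorem 4.** *Let $f$ belong to a class of type $(s,D)$ and witness size $k$, and let the locations be $(k,D+1)$-cover-free. For almost all values of the root causes, the algorithm outputs $f$. It uses at most $d^{s+1}$ fits.*

*Proof.* See Appendix B. ∎

Suppose the mechanisms considered for each $(j,W)$ form a vector space with a given basis of size at most $D$, as for polynomials. The interpolation conditions met by an optimal $g$ follow from at most $D$ of them, so a fit can be computed by trying all sets of at most $D$ samples. For fixed $s$ and $D$, the algorithm then uses polynomially many arithmetic operations and basis evaluations.

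### 3.4 Lipschitz mechanisms and noise

Analyticity cannot simply be dropped from Theorems 1 and 2. Take $X_1=C_1$ and $X_2=C_2-X_1$ in the Bernoulli-uniform model. The reversed SEM with $\hat f_2=0$ and $\hat f_1(x)=\max(-x_2,0)$ never needs more root causes than the true one. The example exploits that the root causes move each node in one direction only. If they can move a node over its whole range, the DAG can be learned without analyticity, without a parametric class, and without exact zeros.

**Model.** Let the mechanisms $f_j:[0,1]^d\to[0,1]$ be $L$-Lipschitz in the maximum norm, with in-degree $s$. Every edge $(l,j)$ has *strength* $\beta$: there are points $w,w'$ that differ only in coordinate $l$ and satisfy $|f_j(w)-f_j(w')|\ge\beta$.

For a random vector $X\in[0,1]^d$, call node $j$ *quiet* if $|X_j-f_j(X)|\le\sigma$, and *active* otherwise. We assume that, conditionally on $X_1,\dots,X_{j-1}$ and for every interval $B\subseteq[0,1]$,

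$$\mathbb P(j\text{ quiet})\ge\delta,\qquad \mathbb P(X_j\in B)\ge\delta|B|,\qquad \mathbb P(X_j\in B,\ j\text{ active})\le|B|/\delta. \tag{4}$$

For each independent copy of $X$ we observe a vector $Y$ with $\|Y-X\|_\infty\le\sigma$. The measurement errors may be chosen by an adversary.

For example, (4) holds with $\delta=\min(p,1-p)$ if each node is independently overwritten by a uniform value with probability $p$ and otherwise follows its mechanism up to an error $\sigma$. It also holds whenever it holds conditionally on additional hidden variables.

**Theorem 5.** *Given $s$, $L\ge1$ and $\beta,\delta\in(0,1]$, there are an integer $N=(2L/(\beta\delta))^{O(s^2)}$, independent of $d$, and an algorithm with the following property. If $\sigma\le1/N$ and*

$$n\ \ge\ K s^2N^{2s+1}\ln(dN/\alpha),$$

*where $K$ is an absolute constant, the algorithm returns the true DAG with probability at least $1-\alpha$. Its running time is $n(dN)^{O(s^2)}$.*

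*Proof.* See Appendix C. ∎

## 4 Related work

**Few root causes.** The model and the linear case of (3) are due to Misiakos et al. (2023). Misiakos and Püschel (2025) treat time series and prove consistency for Laplacian inputs, and Chaudhuri et al. (2026) study a related score based on absolute residuals. These works concern linear models with independent inputs. The linear problem is close to learning a square dictionary, where Spielman et al. (2012) prove uniqueness from $O(d\log d)$ samples with sufficiently sparse independent coefficients. Xu et al. (2024) use an $L^0$ constraint to identify latent variables under linear and, with further assumptions, piecewise linear mixing. In the zero-inflated DAGs of Yu et al. (2020), the atoms belong to the observed variables instead of the residuals.

**Nonlinear DAG learning.** Additive noise models are identifiable, apart from exceptional cases, when the noise is independent (Hoyer et al., 2008; Peters et al., 2014). Bühlmann et al. (2014) prove high-dimensional consistency for additive mechanisms with independent noise. The closest result to Theorem 5 is by Gao et al. (2020), who learn nonparametric DAGs in polynomial time under equal residual variances. Their sample bound is exponential in $d$ for Lipschitz mechanisms and polynomial under additional sparsity or smoothness. Our assumptions are not comparable with these. We need nodes to be quiet with positive probability, but we do not need the data to be Markov with respect to the DAG.

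**Techniques.** Cover-free families go back to Kautz and Singleton (1964); see also Erdős et al. (1985). Lemma 2 combines a determinant argument common in sparse representation learning (Lachapelle et al., 2022) with the permutation argument of LiNGAM (Shimizu et al., 2006). Lemma 3 uses an extremal monomial with few variables, an idea from polynomial identity testing (Forbes, 2015). Lemma 4 is a dimension count in the manner of Sontag (2002) and Amir et al. (2023). Greedy selection of a sparsest basis appears in Coleman and Pothen (1986) and Spielman et al. (2012). In our setting the relevant vectors are gradients at an unknown point, and the acyclicity test replaces the rank test.

## 5 Broader Impact and Limitations

Our results are theoretical, and we report no experiments. As with other methods, reading the learned DAG causally requires that the model is correct.

The specific limitations are as follows. (a) Theorems 1–4 rely on exact zeros and exact arithmetic. (b) Theorem 5 removes this requirement, but it uses a different estimator and its constants are far from practical. (c) The fits in Section 3.3 may be hard for classes such as neural networks. (d) Regularity excludes a hidden event that adds exactly proportional amounts to two nodes. (e) We do not claim that the witness sizes for additive and polynomial classes are optimal.

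## 6 Conclusion

Counting root causes identifies a DAG far beyond linear SEMs. For analytic mechanisms and regular root causes, correctness is decided by the locations alone, which must be cover-free. This condition gives the optimal sample complexity for fixed in-degree, and it makes the optimization over DAGs solvable greedily. With root causes of full range, the DAG remains learnable from logarithmically many samples for Lipschitz mechanisms and small noise.

## Appendix A: Identifiability and Global Minimizer

*Proof sketch.* We match each equation of a competing SEM to a true node whose root causes all violate it. Unless the two equations define the same surface, the witnesses of some pair $(i,U)$ violate it as well. Tuning $D$ parameters can remove at most $D$ violations, so $D+1$ witnesses decide the comparison. The complete proof follows.

We use two standard facts. The zero set of a nonzero analytic function on $\mathbb R^m$ is null. So is the image in $\mathbb R^m$ of a manifold of dimension less than $m$ under a smooth map.

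### A.1 Equations and their witnesses

An *equation with head $j$* is a function $e(x)=x_j-g(x)$, where $g$ is analytic and does not depend on $x_j$. Its *surface* is $Z(e)=\{x:e(x)=0\}$. The true equations are $h_i(x)=x_i-f_i(x)$, with surfaces $H_i=T(\{c:c_i=0\})$. Note that $H_i$ is invariant under translations along coordinate $l$ if and only if $l\notin F_i$.

Let $\phi_e=e\circ T$, and identify $\mathbb R^S$ with the vectors that vanish outside $S$. We say that $S$ *violates* $e$ if $\phi_e$ is not identically zero on $\mathbb R^S$. With $I(e)=\{i:\partial_i\phi_e(0)\ne0\}$ we have

$$i\in I(e)\text{ and } i\in S\quad\Longrightarrow\quad S\text{ violates }e. \tag{5}$$

**Lemma 2.** *Let $\hat f$ be an analytic SEM with equations $\hat h_j=x_j-\hat f_j$.*

1. *There is a permutation $\omega$ of $V$ with $\omega(j)\in I(\hat h_j)$ for all $j$.*
2. *If a permutation $\omega$ satisfies $Z(\hat h_j)=H_{\omega(j)}$ for all $j$, then $\hat f=f$.*

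*Proof.* Since $\hat f$ is acyclic, $\hat h$ has Jacobian determinant $1$. By Lemma 1, so does $\hat h\circ T$. A nonzero term in the Leibniz expansion of this determinant at $0$ gives part 1.

For part 2, the surface $Z(\hat h_j)$ meets each line in direction $j$ exactly once, so it is not invariant along $j$. Hence $j\in F_{\omega(j)}$, which means that $\omega(j)=j$ or that $(j,\omega(j))$ is a true edge. A nontrivial cycle of $\omega$ would be a cycle in the true DAG. Thus $\omega$ is the identity, and the functions $\hat f_j$ and $f_j$ have the same graph. ∎

The next lemma removes the dependence on depth.

**Lemma 3.** *Let $e=x_j-g$ be an equation and $i$ a node with $Z(e)\ne H_i$. Then there is $U\subseteq V\setminus\{i\}$ such that every $S\supseteq U$ violates $e$, and:*

1. *$|U|\le s$ if $g$ and $f_i$ each depend on at most $s$ coordinates;*
2. *$|U|\le2$ if both are sums of univariate functions;*
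3. *$|U|\le r^2$ if both are polynomials of degree at most $r$, where $r\ge1$.*

*Proof.* Let $\Delta$ be the analytic function of $(x_l)_{l\ne i}$ obtained by substituting $x_i=f_i(x)$ in $e$. If $\Delta\equiv0$, then $H_i\subseteq Z(e)$. Both sets are closed connected submanifolds of dimension $d-1$, so $H_i$ would be open and closed in $Z(e)$, and the two would coincide. Therefore $\Delta\not\equiv0$, and its Taylor series in $y=x-x^0$ at $x^0=T(0)$ is nonzero.

Order the monomials by increasing degree. Between two monomials of equal degree, put first the one with the larger exponent at the highest index where they differ. This order is compatible with multiplication, so the first monomial of a product of power series is the product of their first monomials. Let $y^a$ be the first monomial of $\Delta$, and let $U=\{l:a_l>0\}$.

On the hyperplane $c_i=0$, the function $\phi_e$ is obtained from $\Delta$ by substituting $y_l=T_l(c)-x^0_l$ for $l\ne i$. By Lemma 1, this series is $c_l$ plus a series in earlier variables without constant term, so its first monomial is $c_l$. Each monomial $y^b$ thus becomes a series with first monomial $c^b$. Consequently no later monomial of $\Delta$ contributes to $c^a$, and $c^a$ has a nonzero coefficient in $\phi_e$. This term survives restriction to $\mathbb R^S$ whenever $S\supseteq U$. It remains to bound $|U|$.

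*Part 1.* Recall that $x^0\in H_i$. There are three cases.

- If $e(x^0)\ne0$, then $\Delta$ has a constant term and $U=\emptyset$.
- If $e(x^0)=0$ and $\partial_ie(x^0)=0$, then $j\ne i$, and $\partial_j\Delta=\partial_je+\partial_ie\,\partial_jf_i$ equals $1$ at $x^0$. So $y^a$ has degree one.
- If $e(x^0)=0$ and $\partial_ie(x^0)\ne0$, then $e$ depends on $x_i$ and on at most $s$ other coordinates. By the analytic implicit function theorem, $e=u\cdot(x_i-\tilde g)$ near $x^0$, where $u$ and $\tilde g$ are analytic, $u(x^0)\ne0$, and $\tilde g$ depends only on those other coordinates. Hence $\Delta$ is $f_i-\tilde g$ times a series with nonzero constant term, and $y^a$ is the first monomial of $f_i-\tilde g$. It occurs in $f_i$ or in $\tilde g$, so it contains at most $s$ variables.

*Part 2.* We can write $\Delta=\psi(v)+\sum_{l\ne i}\psi_l(y_l)$, where $v=f_i-x_i^0=\sum_{l\neq i}v_l(y_l)$ and $v_l(0)=0$. Call a monomial *mixed* if it contains at least two variables. If $y^a$ is mixed, it is the first mixed monomial of $\psi(v)$. Then $\psi$ is not affine, and at least two $v_l$ are nonzero.

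Let $m$ be the smallest exponent $\ge2$ that occurs in $\psi$. Among the first monomials of the nonzero $v_l$, let $\mu_1$ be the earliest and $\mu_2$ the next. Every mixed term in the expansion of $\psi(v)$ is a product of at least $m$ monomials of $v$, one of which is not in the variable of $\mu_1$. Among these products, $\mu_1^{m-1}\mu_2$ comes strictly first, up to the order of its factors. It therefore does not cancel, and $|U|=2$.

*Part 3.* Here $\Delta$ is a polynomial of degree at most $r^2$. ∎

**Proof of Theorem 1, part 1.** By regularity, $\mathbb P(e(X)\ne0)=\mathbb P(S\text{ violates }e)$ for every equation $e$. Take $\omega$ from Lemma 2(1). By (5),

$$\mathbb P(\hat h_j(X)\ne0)\ge\mathbb P(\omega(j)\in S)\quad\text{for all }j.$$

By Lemma 2(2), some $j$ has $Z(\hat h_j)\ne H_{\omega(j)}$. Take $U$ from Lemma 3 and enlarge it to size $s$, avoiding $\omega(j)$. The witnesses for $(\omega(j),U)$ violate $\hat h_j$ and do not contain $\omega(j)$. For this $j$, the right-hand side can thus be increased by $\pi_s$. Summing over $j$ gives the claim. ∎

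### A.2 Finitely many samples

Fix a class of type $(s,D)$, an SEM $f$ in it, and the locations. Call sample $t$ an *accident* for $e$ if $S_t$ violates $e$ and yet $e(x^t)=0$.

**Lemma 4.** *For almost all values of the root causes, every equation $x_j-g$ with $g\in\mathcal M_j$ has at most $D$ accidents.*

*Proof.* By countability, it suffices to treat one node $j$, one family $g(\theta,\cdot)$, and one set $J$ of $D+1$ samples. A sample with $S_t=\emptyset$ is never an accident, so assume $S_t\ne\emptyset$ for $t\in J$. Define $\phi_t(\theta,c)=T_j(c)-g(\theta,T(c))$ on $\mathbb R^D\times\mathbb R^{S_t}$.

Suppose all $t\in J$ are accidents for some $\theta$. Each $\phi_t(\theta,\cdot)$ is then a nonzero analytic function that vanishes at $c^t$, necessarily to finite order. So some partial derivative $\psi_t$ of $\phi_t$ with respect to $c$, possibly of order zero, satisfies

$$\psi_t(\theta,c^t)=0,\qquad\nabla_c\psi_t(\theta,c^t)\ne0\qquad(t\in J). \tag{6}$$

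There are countably many choices of $(\psi_t)_{t\in J}$. Fix one, and let $M=\sum_{t\in J}|S_t|$. The $D+1$ equations in (6) have independent gradients, since only the $t$-th involves $c^t$. The solutions $(\theta,(c^t)_{t\in J})$ of (6) therefore form a manifold of dimension $D+M-(D+1)=M-1$. Its projection to the space $\mathbb R^M$ of values is null. ∎

From now on, the values are nonzero and satisfy Lemma 4. Let $R(e)=\{t:e(x^t)\ne0\}$ and $R_i=R(h_i)=\{t:i\in S_t\}$. The objective in (3) is $\sum_j|R(\hat h_j)|$.

**Lemma 5.** *Let the class have witness size $k$, and let the locations be $(k,m)$-cover-free with $m>D$. Let $e$ be an equation of the class with $Z(e)\ne H_i$. Then $R(e)\not\subseteq R_i$. If moreover $i\in I(e)$, then*

$$|R(e)|\ \ge\ |R_i|+m-D .$$

*Proof.* Take $U$ from Lemma 3 and enlarge it to size $k$, avoiding $i$. The pair $(i,U)$ has at least $m$ witnesses. These samples lie outside $R_i$, and their locations violate $e$. If $i\in I(e)$, the locations of all samples in $R_i$ also violate $e$, by (5). At most $D$ of all these samples are accidents, and the others belong to $R(e)$. ∎

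**Proof of Proposition 1.** Let $m=D+1+2(s+1)q$, where $q=0$ gives the first statement. Let $\hat f\ne f$ be feasible in (3), and take $\omega$ from Lemma 2(1). We compare $\hat h_j$ with $h_{\omega(j)}$.

If their surfaces agree, they have equally many nonzero residuals on any data. Otherwise, Lemma 5 gives $\hat h_j$ at least $m-D$ more on the unchanged data. Each equation involves at most $s+1$ nodes, so the adversary changes each of the two counts by at most $(s+1)q$. The difference remains positive. By Lemma 2(2), this second case occurs for some $j$, so $\hat f$ is strictly worse than $f$. ∎

**Proof of Theorem 2.** Since $k\le s$, condition (a) implies that the locations are $(k,D+1)$-cover-free. Proposition 1 then gives (b).

Conversely, suppose a pair $(i,U)$ with $|U|=s$ has at most $D$ witnesses. Fix $u\in U$. Let $\mathcal M_j=\{0\}$ for $j\ne i$, and let $\mathcal M_i$ consist of the functions

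$$g(\theta,x)=\Big(\theta_1+\theta_2x_u+\dots+\theta_Dx_u^{D-1}+\|\theta\|_2^2\,x_u^D\Big)\prod_{l\in U}x_l,\qquad\theta\in\mathbb R^D .$$

Let $f=0$, so that $x^t=c^t$. Choose nonzero numbers $z_1,\dots,z_D$ that include the values $x^t_u$ of all witnesses, and expand

$$\prod_{b=1}^D(z-z_b)=a_1+a_2z+\dots+a_Dz^{D-1}+z^D .$$

Since $a_1\ne0$, we can set $\theta=a/\|a\|_2^2$. Then $g(\theta,x)=\|a\|_2^{-2}\prod_b(x_u-z_b)\prod_{l\in U}x_l$. This function vanishes at every sample with $i\notin S_t$, because such a sample is a witness or has $x^t_l=0$ for some $l\in U$. Replacing $f_i$ by it adds $s$ edges and does not increase the objective. ∎

### A.3 Sample complexity

**Proof of Theorem 3.** *Part 1.* The number $B$ of witnesses for a pair $(i,U)$ with $|U|=k$ is binomial with success probability at least $\pi_k$. Hence

$$\mathbb P(B\le D)\le2^D\,\mathbb E\,2^{-B}\le e^{D-n\pi_k/2}\le\alpha\,d^{-(k+1)} .$$

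There are at most $d^{k+1}$ pairs, so the locations are $(k,D+1)$-cover-free with probability at least $1-\alpha$. Given the locations, the values have a density, and Proposition 1 applies.

*Part 2.* Let $\mathcal M_j$ consist of the functions $P(x_u)\prod_{l\in W}x_l$ with $u\in W\subseteq V\setminus\{j\}$, $|W|=s$, and $P$ a polynomial of degree less than $D$. Form $m=\lfloor d/(s+1)\rfloor$ disjoint blocks, each with $s$ sources and one target. Each target has a mechanism of this form on the sources of its block, with $u$ fixed, and all other mechanisms are zero. Say that a sample *excites* a block if all its sources are root causes. This has probability $p^s$.

We draw $f$ at random and reveal the root causes to the estimator. The data then reveal one value of a block's polynomial $P$ for each sample that excites the block, and nothing else. The bound on $n$ implies one of two cases.

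- Suppose $np^s\le\frac14\ln m$. Choose $P\in\{0,1\}$ uniformly and independently in each block. A block is never excited with probability $(1-p^s)^n\ge e^{-2np^s}\ge m^{-1/2}$. So some block is never excited with probability at least $1-e^{-\sqrt m}\ge1-e^{-1}$. The estimator errs with probability at least $(1-e^{-1})/2>0.3$, even about the DAG.
- Suppose $np^s\le D/4$. Give the polynomial of the first block independent Gaussian coefficients, and set the others to zero. By Markov's inequality, with probability at least $3/4$ this block is excited fewer than $D$ times. The conditional distribution of $P$ then has no atoms, so the estimator errs almost surely.

In both cases, some fixed $f$ has at least the average error probability. ∎

## Appendix B: Correctness of the Greedy Algorithm

**Proof of Theorem 4.** There are at most $d^{s+1}$ pairs $(j,W)$. Each head of a candidate $(F,R)$ comes with an equation $e$ that depends only on $x_F$ and has $R(e)=R$. We use Lemma 5 with $m=D+1$.

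*The true candidates are recorded.* If $g\in\mathcal M_i$ depends only on $x_{\mathrm{pa}(i)}$, then $e=x_i-g$ has $\partial_i\phi_e=1$, since the parents of $i$ do not depend on $c_i$. By Lemma 5, $|R(e)|>|R_i|$ unless $Z(e)=H_i$, that is, unless $g=f_i$. So $(F_i,R_i)$ is a candidate with head $i$. We call these candidates *true*. They are distinct, and the topological order shows that they form an acyclic set.

*Their gradients lie on the axes.* Every equation $e$ of the $i$-th true candidate has $R(e)=R_i$, and hence $Z(e)=H_i$ by Lemma 5. So $\phi_e$ vanishes on $\{c_i=0\}$, and $\nabla\phi_e(0)\in\mathbb R^{\{i\}}$.

*Acyclic sets have independent gradients.* List an acyclic set as in step 2, and take the equations of the chosen heads. Their Jacobian with respect to the head coordinates is triangular with unit diagonal. Since the Jacobian of $T$ is invertible, their gradients $\nabla\phi_e(0)$ are linearly independent.

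*Exactly the true candidates are accepted.* Suppose this holds for the candidates processed so far, and let $A$ be the set of nodes whose true candidates are among them. If the next candidate is true, it is accepted. Otherwise, call it $(F,R)$, let $e$ be any of its equations, and let $i\in I(e)$.

- If $Z(e)\ne H_i$, then $|R|>|R_i|$ by Lemma 5.
- If $Z(e)=H_i$, then $R=R_i$. Also $F\supseteq F_i$, because $Z(e)$ is invariant along all coordinates outside $F$. Since the candidate is not true, $|F|>|F_i|$.

In both cases the $i$-th true candidate was processed earlier, so $i\in A$. Thus every equation of this candidate and of the $|A|$ accepted ones has its gradient in $\mathbb R^A$. These $|A|+1$ candidates cannot be acyclic, and the candidate is rejected.

Step 3 therefore lists the $d$ true candidates with $d$ distinct heads. It outputs an SEM whose surfaces are $H_1,\dots,H_d$ in some order. By Lemma 2(2), this SEM is $f$. ∎

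## Appendix C: Lipschitz Mechanisms and Noise

We prove Theorem 5. The algorithm locates the surfaces $H_i$ by finding points near which the data concentrate, whatever the values of a few other nodes. It then removes sinks one at a time. As before, $h_i(x)=x_i-f_i(x)$. Set

$$\gamma=\frac{\beta}{40L^2},\qquad\epsilon=\frac\gamma8,\qquad\rho=\frac{\epsilon}{5L},\qquad N=\Big\lceil4\Big(\frac{10L}{\delta^2(\delta\rho)^s}\Big)^{2s+1}\Big\rceil,\qquad\eta=\frac1N .$$

Then $\sigma\le\eta$ and $5L\eta\le\rho$. Let $\Gamma=\{0,\eta,2\eta,\dots,1\}$ and $\tau_m=(10L\eta/\delta)^m$. All distances are in the maximum norm.

### C.1 Heavy points

**Definition 3.** Let $F\subseteq V$ with $1\le m=|F|\le2s+1$. A point $x\in\Gamma^F$ is *heavy* if, for every $U\subseteq V\setminus F$ with $|U|\le sm$ and every $z\in\Gamma^U$, at least $2\tau_mn$ samples satisfy

$$\|Y_F-x\|_\infty\le4L\eta\quad\text{and}\quad\|Y_U-z\|_\infty\le2\rho. \tag{7}$$

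**Lemma 6.** *With probability at least $1-\alpha$, the following hold for all such $F$ and all $x\in\Gamma^d$.*

- *(a) If some $i$ has $F_i\subseteq F$ and $|h_i(x)|\le L\eta$, then $x_F$ is heavy.*
- *(b) If $|h_i(x)|>\epsilon$ for all $i\in F$, then $x_F$ is not heavy.*

*Proof.* (a) Given $U$ and $z$, consider the event that $i$ is quiet, $|X_l-x_l|\le\eta$ for $l\in F\setminus\{i\}$, and $|X_l-z_l|\le\rho$ for $l\in U$. On this event $|Y_i-x_i|\le2\sigma+2L\eta\le4L\eta$, and the other conditions in (7) hold as well. Applying (4) successively in topological order, the event has probability at least

$$\delta(\delta\eta)^{m-1}(\delta\rho)^{sm}=\tau_m\,N\Big(\frac{\delta^2(\delta\rho)^s}{10L}\Big)^m\ge4\tau_m .$$

(b) Take $U=\bigcup_{i\in F}\mathrm{pa}(i)\setminus F$ and $z=x_U$. A sample that satisfies (7) has $\|X_F-x_F\|_\infty\le5L\eta\le\rho$ and $\|X_U-x_U\|_\infty\le3\rho$. So for $i\in F$,

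$$|h_i(X)|>\epsilon-\rho-3L\rho\ge L\rho\ge\sigma .$$

Thus (7) implies the event that every $i\in F$ is active and $|X_i-x_i|\le5L\eta$. By (4), this event has probability at most $\tau_m$.

Both kinds of events depend on $X$ only, and there are $(dN)^{O(s^2)}$ of them. By the multiplicative Chernoff bounds, the count of each falls on the wrong side of $2\tau_mn$ with probability at most $e^{-\tau_mn/3}$. Since $\tau_m\ge N^{-(2s+1)}$, a union bound completes the proof for $K$ large enough. ∎

From now on we assume (a) and (b). We also need to move points away from the surfaces.

**Lemma 7.** *For $w\in[0,1]$ and $a,a'\in\mathbb R$, there is $v\in\Gamma$ with $|v-w|\le\gamma$, $|v-a|>\epsilon$ and $|v-a'|>\epsilon$.*

*Proof.* The interval $[w-\gamma,w+\gamma]\cap[0,1]$ has length at least $8\epsilon$. Removing two closed intervals of length $2\epsilon$ leaves at most three pieces. One of them is longer than $\epsilon\ge\eta$ and contains a grid point. ∎

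### C.2 Sinks and their parents

Let $A\subseteq V$ contain the parents of all its nodes. Call $j\in A$ *blocked* if there are a set $F$ with $j\in F\subseteq A$ and $|F|\le2s+1$, and a point $y\in\Gamma^{F\setminus\{j\}}$, with the following property. Every $x\in\Gamma^{F\setminus\{j\}}$ within distance $\gamma$ of $y$ has two heavy extensions $(x,u),(x,v)\in\Gamma^F$ with $|u-v|>2\epsilon$.

**Proposition 2.** *A node $j\in A$ is blocked if and only if it has a child in $A$.*

*Proof.* Suppose $j$ has no child in $A$. Take any $F$ and $y$, and extend $y$ arbitrarily to $\Gamma^d$. Choosing coordinates in topological order by Lemma 7, we find $x\in\Gamma^d$ within $\gamma$ of $y$ with $|h_i(x)|>\epsilon$ for all $i$. Changing $x_j$ does not affect $h_i(x)$ for $i\in F\setminus\{j\}$. By (b), every heavy extension $(x_{F\setminus\{j\}},u)$ therefore has $|u-f_j(x)|\le\epsilon$. So $j$ is not blocked.

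Now let $l\in A$ be a child of $j$, and set $F=F_j\cup F_l$. Then $F\subseteq A$ and $|F|\le2s+1$. Since the edge has strength $\beta$, there is $w\in[0,1]^d$ such that the range of $\varphi(t)=f_l(w_{V\setminus\{j\}},t)$ is an interval of length at least $\beta$. Let $t_0=f_j(w)$. Neither $\varphi$ nor $t_0$ depends on $w_l$. The value $\varphi(t_0)$ splits the range into two intervals, and we reset $w_l$ to the midpoint of the longer one. Then $w_l$ has distance at least $\beta/4$ from $\varphi(t_0)$ and from both ends of the range.

Let $y$ be a grid point nearest to $w_{F\setminus\{j\}}$. Any grid point $x$ within $\gamma$ of $y$ is within $2\gamma$ of $w_{F\setminus\{j\}}$, so for all $t\in[0,1]$,

$$\big|h_l(x,t)-(w_l-\varphi(t))\big|\le4L\gamma<\beta/4 .$$

Hence $h_l(x,\cdot)$ changes sign, and some $v\in\Gamma$ has $|h_l(x,v)|\le L\eta$. This $v$ satisfies $|w_l-\varphi(v)|\le5L\gamma$. Choose $u\in\Gamma$ with $|u-f_j(x)|\le\eta$, so that $|u-t_0|\le3L\gamma$. By (a), both $(x,u)$ and $(x,v)$ are heavy. If $|u-v|\le2\epsilon$, then $|v-t_0|\le4L\gamma$, and

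$$\beta/4\le|w_l-\varphi(t_0)|\le5L\gamma+4L^2\gamma\le9\beta/40,$$

a contradiction. So $j$ is blocked. ∎

**Proposition 3.** *Let $j\in A$ have no child in $A$, and let $W\subseteq A\setminus\{j\}$ with $|W|\le s$. Every point of $\Gamma^W$ has a heavy extension in $\Gamma^{W\cup\{j\}}$ if and only if $\mathrm{pa}(j)\subseteq W$.*

*Proof.* If $\mathrm{pa}(j)\subseteq W$, round $f_j(x)$ to the grid and apply (a).

Otherwise take $l\in\mathrm{pa}(j)\setminus W$ and points $w,w'$ that differ only in coordinate $l$ and satisfy $|f_j(w)-f_j(w')|\ge\beta$. We construct $x,x'\in\Gamma^d$ within $\gamma$ of $w,w'$ in topological order. In coordinate $l$ we round. In every other coordinate $i$, Lemma 7 gives a common value $x_i=x_i'$ at distance more than $\epsilon$ from both $f_i(x)$ and $f_i(x')$.

Then $x_W=x'_W$, and changing coordinate $j$ does not affect $h_i$ for $i\in W$. By (b), applied to both points, a heavy extension $(x_W,u)$ would satisfy $|u-f_j(x)|\le\epsilon$ and $|u-f_j(x')|\le\epsilon$. This is impossible, since $|f_j(x)-f_j(x')|\ge\beta-2L\gamma>2\epsilon$. ∎

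**Proof of Theorem 5.** Compute all heavy points and start with $A=V$. While $A$ is nonempty, choose a node $j\in A$ that is not blocked. By Proposition 2, such nodes exist and are exactly the sinks of $A$. By Proposition 3, the smallest set $W$ that passes its test is $\mathrm{pa}(j)$. Output this set and remove $j$ from $A$, which still contains the parents of all its nodes. All steps are exhaustive searches over $(dN)^{O(s^2)}$ sets and grid points, which gives the running time. ∎
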